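\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\Bp}{\boldsymbol{p}}
\newcommand{\Bq}{\boldsymbol{q}}
\newcommand{\Br}{\boldsymbol{r}}
\newcommand{\Bl}{\boldsymbol{\lambda}}
\newcommand{\Bm}{\boldsymbol{\mu}}
\newcommand{\BV}{\boldsymbol{V}}
\newcommand{\cA}{\mathcal{A}_h}
\newcommand{\cB}{\mathcal{B}_h}
\newcommand{\tB}{\widetilde{\mathcal{B}}_h}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A Short Proof of Uniform Preconditioning for a Newton Algorithm for
Total-Variation Minimization and Minimum-Surface Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Newton's method for the primal-dual finite element discretization of the
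regularized Rudin--Osher--Fatemi model requires the solution of a saddle point
system at every step. Tai, Winther, Zhang and Zheng proved that a block diagonal
preconditioner gives these systems a condition number bounded independently of
the mesh, the model parameters and the Newton iterate. We derive their theorem
from one identity. Completing squares writes the preconditioned operator as
$(I-N)^*J(I-N)$, where $J$ changes a sign, $\|N\|\le1$ and $N^3=0$. Both the
operator and its inverse are then bounded by the triangle inequality. No inf-sup
condition, saddle point theory or eigenvalue analysis is needed. A separate
argument of a few lines recovers the best possible constant.
\end{abstract}

\section{Introduction}\label{sec:intro}

Total variation has been a standard tool for removing noise from images since the
work of Rudin, Osher and Fatemi (ROF) \cite{ROF}. For an image $f\in L^2(\Omega)$
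on a bounded polyhedral domain $\Omega\subset\mathbb{R}^d$, the regularized form
of their model is
\begin{equation}\label{eq:rof}
\min_v\Big\{\alpha\int_\Omega\sqrt{|\nabla v|^2+\beta}\,{\rm d}x
+\frac12\int_\Omega(v-f)^2\,{\rm d}x\Big\},\qquad \alpha,\beta>0 .
\end{equation}
The ROF model is recovered as $\beta\to0$ \cite{AV}, and $\beta=1$ gives a
minimum-surface problem.

Algorithms for such problems include the lagged diffusivity iteration \cite{VO},
the augmented Lagrangian method \cite{WT} and the primal-dual Newton method of
\cite{CGM}. Tai, Winther, Zhang and Zheng \cite{TWZZ} apply Newton's method to a
three-field discretization and solve each linear system by the minimum residual
method (MINRES) with a block diagonal preconditioner. Their main result
\cite[Theorem 5.1]{TWZZ} bounds the condition number of the preconditioned
operator uniformly in $\alpha$, $\beta$, the mesh size $h$ and the iterate. (For
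\cite{BG,SZ,TWZZ}, statements and numbering refer to the arXiv versions.)

Two routes to this result are available. The one in \cite{TWZZ} verifies
boundedness, coercivity on a kernel and an inf-sup condition, and then appeals to
Babu\v{s}ka--Brezzi theory within the framework of \cite{MW}. The other starts
from the fact that, after reordering the unknowns, the system is block
tridiagonal and the preconditioner is built from its successive Schur
complements. For such systems Sogn and Zulehner \cite[Corollary 2.1]{SZ} obtain
the sharp bound, using tuned Young inequalities and a recursion for the inverse.
Bradley and Greif \cite[Theorem 3]{BG} locate the spectrum for three blocks. They
set aside exceptional eigenvalues, reduce to an auxiliary eigenvalue problem, and
study the roots of a one-parameter family of cubics. Eigenvalue bounds for more
blocks are given in \cite{PP,BMPP}.

The purpose of this paper is to show that the theorem needs none of these tools.
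It follows from the block $LDL^{t}$ factorization alone, because \emph{in the norm
of the preconditioner the triangular factor is the identity minus a nilpotent
contraction}. The factorization is classical. It is used in \cite{SZ} for
invertibility, in \cite{BG} for inertia, and in \cite{PP} to design another
preconditioner. That the scaled off-diagonal blocks are contractions is also
noted in \cite{SZ}. Our contribution is to combine these facts and read the
uniform bound directly from the factors, a step we have not found in the
literature. The complete proof consists of Lemmas \ref{lem:square} and
\ref{lem:factor} and the few lines proving Theorems \ref{thm:wp} and
\ref{thm:main}.

Sections \ref{sec:model} and \ref{sec:fem} recall the algorithm and its
discretization. Section \ref{sec:wp} contains the factorization. Section
\ref{sec:precond} states the main theorem and adds the optimal constant, the
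MINRES estimate and the inexact preconditioner. Section \ref{sec:ex} gives two
examples, and Section \ref{sec:concl} concludes.

\section{The model and the Newton algorithm}\label{sec:model}

We write $\ip{\cdot}{\cdot}$ for $L^2$ inner products and duality pairings,
$\|u\|$ for the $L^2$ norm of a function, and
$|\Br|_\beta=(|\Br|^2+\beta)^{1/2}$. With $\Bp=\nabla u$ and a multiplier $\Bl$,
the optimality system of \eqref{eq:rof} is
\begin{equation}\label{eq:opt}
\alpha\Bp/|\Bp|_\beta-\Bl=0,\qquad u-\nabla\cdot\Bl=f,\qquad \nabla u-\Bp=0
\qquad\text{in }\Omega,
\end{equation}
with $\Bl\cdot\boldsymbol{n}=0$ on $\partial\Omega$. Newton's method replaces the
only nonlinear term by its linearization at the current iterate $\Br=\Bp^n$. The
derivative is the matrix field
\[
M:=\alpha H(\Br),\qquad
H(\Br):=\frac{1}{|\Br|_\beta}\Big(I-\frac{\Br\Br^t}{|\Br|_\beta^2}\Big).
\]
It is symmetric and positive definite, since
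$H(\Br)\boldsymbol{\xi}\cdot\boldsymbol{\xi}\ge
\beta|\Br|_\beta^{-3}|\boldsymbol{\xi}|^2$ for all
$\boldsymbol{\xi}\in\mathbb{R}^d$.

\section{Finite element discretization}\label{sec:fem}

On a simplicial mesh of $\Omega$, let $\BV_h$ be the space of piecewise constant
vector fields and $U_h$ the space of continuous piecewise linear functions. Put
$X_h=\BV_h\times U_h\times\BV_h$. Throughout, $x=(\Bp,u,\Bl)$ and $y=(\Bq,v,\Bm)$
denote elements of $X_h$, and $\Br\in\BV_h$ is arbitrary. Then $M$ is piecewise
constant, so
\begin{equation}\label{eq:incl}
\nabla U_h\subset\BV_h,\qquad M\BV_h=\BV_h=M^{-1}\BV_h .
\end{equation}
A discrete Newton step for \eqref{eq:opt} solves $\cA x=\ell$, where
$\ell\in X_h^*$ is the current residual and $\cA=\cA(\Br):X_h\to X_h^*$ is the
symmetric operator
\begin{equation}\label{eq:A}
\ip{\cA x}{y}:=\ip{M\Bp}{\Bq}-\ip{\Bl}{\Bq}-\ip{\Bp}{\Bm}
+\ip{u}{v}+\ip{\Bl}{\nabla v}+\ip{\nabla u}{\Bm}.
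\end{equation}

\section{Well-posedness of the linearized system}\label{sec:wp}

As in \cite{TWZZ}, the space $X_h$ carries the inner product
\begin{equation}\label{eq:inner}
(x,y)_X:=\ip{M\Bp}{\Bq}+\ip{u}{v}+\ip{M\nabla u}{\nabla v}+\ip{M^{-1}\Bl}{\Bm}.
\end{equation}
Adjoints and operator norms refer to this inner product and the dual norm on
$X_h^*$. Define operators on $X_h$ by
\[
Nx:=(M^{-1}\Bl,\,0,\,M\nabla u),\qquad L:=I-N,\qquad Jx:=(\Bp,\,u,\,-\Bl).
\]
They map $X_h$ into itself by \eqref{eq:incl}, and $J=J^{-1}$ is an isometry.

\begin{lem}[Completion of squares]\label{lem:square}
For all $x,y\in X_h$ we have $\ip{\cA x}{y}=(JLx,Ly)_X$.
\end{lem}

\begin{proof}
Since $Lx=(\Bp-M^{-1}\Bl,\,u,\,\Bl-M\nabla u)$,
\[
(JLx,Ly)_X=\ip{M\Bp-\Bl}{\Bq-M^{-1}\Bm}+\ip{u}{v}+\ip{M\nabla u}{\nabla v}
-\ip{\Bl-M\nabla u}{M^{-1}\Bm-\nabla v}.
\]
On expanding, $\ip{\Bl}{M^{-1}\Bm}$ and $\ip{M\nabla u}{\nabla v}$ each occur twice
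with opposite signs. The six remaining terms are those of \eqref{eq:A}.
\end{proof}

\begin{lem}[Bounds for the factor]\label{lem:factor}
The operator $L$ is invertible, with $\|L\|\le2$ and $\|L^{-1}\|\le3$.
\end{lem}

\begin{proof}
We have $\|Nx\|_X^2=\ip{M^{-1}\Bl}{\Bl}+\ip{M\nabla u}{\nabla u}\le\|x\|_X^2$, so
$\|N\|\le1$. Also $N^2x=(\nabla u,0,0)$, so $N^3=0$. The bounds follow from
$L=I-N$ and $L^{-1}=I+N+N^2$.
\end{proof}

\begin{thm}\label{thm:wp}
For every mesh, all $\alpha,\beta>0$ and all $\Br\in\BV_h$, the operator $\cA$ is
an isomorphism, and
\begin{equation}\label{eq:Cc}
\|\cA\|_{\mathcal{L}(X_h,X_h^*)}\le C,\qquad
\|\cA^{-1}\|_{\mathcal{L}(X_h^*,X_h)}\le c^{-1}
\end{equation}
hold with $C=4$ and $c=1/9$.
\end{thm}

\begin{proof}
By Lemma \ref{lem:square}, the functional $\cA x$ has the Riesz representative
$L^*JLx$. By Lemma \ref{lem:factor}, the operator $L^*JL$ has norm at most $2^2$,
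and it has the inverse $L^{-1}J(L^{-1})^*$, of norm at most $3^2$.
\end{proof}

\begin{rem}
Only \eqref{eq:incl} and the symmetry and positivity of $M$ were used. The proof
therefore covers the Picard iteration, where $M=\alpha|\Br|_\beta^{-1}I$. Finite
dimensionality played no role, so it also covers the continuous problem on
$L^2(\Omega)^d\times H^1(\Omega)\times L^2(\Omega)^d$ for bounded $\Br$.
\end{rem}

\section{Robust preconditioners}\label{sec:precond}

The preconditioner of \cite{TWZZ} is the Riesz map $\cB=\cB(\Br):X_h^*\to X_h$ of
\eqref{eq:inner}. In block form,
\[
\cB=\operatorname{diag}(M,\,S,\,M^{-1})^{-1},\qquad
\ip{Su}{v}:=\ip{u}{v}+\ip{M\nabla u}{\nabla v}.
\]
For an invertible operator $T$ on $X_h$ let $\kappa(T)=\|T\|\,\|T^{-1}\|$. We can
now state the main theorem, which is \cite[Theorem 5.1]{TWZZ}.

\begin{thm}\label{thm:main}
For any constants $C,c$ satisfying \eqref{eq:Cc},
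\[
1\le\kappa(\cB\cA)\le C/c .
\]
In particular, $\kappa(\cB\cA)\le36$ independently of $\Br$, $\alpha$, $\beta$ and
$h$.
\end{thm}

\begin{proof}
The Riesz map is an isometry, so $\kappa(\cB\cA)=\|\cA\|\,\|\cA^{-1}\|\ge1$. Now
apply Theorem \ref{thm:wp}.
\end{proof}

This completes the proof of the main result. The theorem in \cite{TWZZ} does not
specify a numerical bound, but the best one, known from \cite{SZ,BG}, can also be
reached quickly. The next proof is independent of the two lemmas. It shortens the
elimination in \cite[Theorem 3]{BG} by expressing $\Bl$ and $\nabla u$ through
$\Bp$. This avoids division, and with it the exceptional cases, the auxiliary
eigenvalue problem and the family of cubics.

\begin{thm}\label{thm:sharp}
The bounds \eqref{eq:Cc} hold with $C=2\cos(\pi/7)$ and $c=2\cos(3\pi/7)$. Hence
\[
\kappa(\cB\cA)\le\frac{\cos(\pi/7)}{\cos(3\pi/7)}<4.05 .
\]
\end{thm}

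\begin{proof}
The operator $\cB\cA$ is self-adjoint, so it suffices to show $c\le|t|\le C$ for
each eigenvalue $t$. Let $x\ne0$ satisfy $\ip{\cA x}{y}=t\,(x,y)_X$ for all $y$.
Testing with $(\Bq,0,0)$ and $(0,0,\Bm)$ and using \eqref{eq:incl} gives
\[
\Bl=(1-t)M\Bp,\qquad
\nabla u=\Bp+tM^{-1}\Bl=\phi(t)\,\Bp,\qquad \phi(t):=1+t-t^2 .
\]
In particular $(\Bp,u)\neq0$. Testing with $(0,u,0)$ then gives
\[
(1-t)\|u\|^2+\phi(t)\psi(t)\ip{M\Bp}{\Bp}=0,\qquad
\psi(t):=1-t-t\phi(t)=t^3-t^2-2t+1 .
\]
The two coefficients cannot be both positive or both negative, so
$(1-t)\phi(t)\psi(t)\le0$. This polynomial is monic of degree six and equals $1$
at $t=0$. Because $\psi(2\cos\theta)=\cos(7\theta/2)/\cos(\theta/2)$, its zeros are
\[
1,\qquad \tfrac12(1\pm\sqrt5),\qquad 2\cos(k\pi/7)\quad(k=1,3,5).
\]
Their moduli all lie in $[c,C]$, so the polynomial is positive for $|t|<c$ and for
$|t|>C$.
\end{proof}

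The consequences for the solver follow by standard arguments, which we include for
completeness. Let $x$ solve $\cA x=\ell$, let $x^m$ be the $m$-th MINRES iterate
with preconditioner $\cB$, and put
\[
E_m:=\ip{\cB\cA(x-x^m)}{\cA(x-x^m)}^{1/2}.
\]

\begin{thm}\label{thm:minres}
Let $\kappa=\kappa(\cB\cA)$ and $\rho=(\kappa-1)/(\kappa+1)\le(C-c)/(C+c)$. Then
\[
E_m\le2\rho^{\lfloor m/2\rfloor}E_0\qquad\text{and}\qquad E_m\le2\delta^mE_0,
\quad\text{where }\delta=\max\{1/2,\rho^{1/3}\}\in(0,1).
\]
\end{thm}

\begin{proof}
The operator $T=\cB\cA$ is self-adjoint for $\ip{\cB^{-1}\cdot}{\cdot}$. Its
eigenvalues have moduli in $[a,b]$, where $a=\|T^{-1}\|^{-1}$ and $b=\|T\|$. By the
definition of MINRES, $E_m$ is the least norm, in that inner product, of
$P(T)T(x-x^0)$ over polynomials $P$ of degree at most $m$ with $P(0)=1$. For each
$k$, the scaled Chebyshev polynomial $Q_k$ of degree at most $k$ satisfies
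$Q_k(0)=1$ and $|Q_k|\le2\big((b-a)/(b+a)\big)^k$ on $[a^2,b^2]$; see
\cite[Section 3.1]{Gr}. Taking $P(t)=Q_{\lfloor m/2\rfloor}(t^2)$ gives the first
estimate. The second follows because $E_1\le E_0$ and $\lfloor m/2\rfloor\ge m/3$
for $m\ge2$.
\end{proof}

\begin{rem}\label{rem:rate}
Theorems 5.2 and 5.3 of \cite{TWZZ} assert $E_m\le2\delta^mE_0$ for some
$\delta<1$ depending only on $\kappa$, as proved here. They also give the value
$\delta=\rho$. That value is the rate per \emph{two} steps, and Example
\ref{ex:rate} shows that it fails as a rate per step. Uniform convergence is not
affected.
\end{rem}

In practice $S^{-1}$ is replaced by a symmetric operator
$\widetilde S:U_h^*\to U_h$, for instance a multigrid cycle. Let $\tB$ be the
resulting preconditioner. As in \cite{TWZZ}, assume that for some
$c_{1,s},c_{2,s}>0$
\begin{equation}\label{eq:spec}
c_{1,s}\ip{S^{-1}g}{g}\le\ip{\widetilde Sg}{g}\le c_{2,s}\ip{S^{-1}g}{g}
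\qquad\forall g\in U_h^* .
\end{equation}

\begin{thm}\label{thm:inexact}
Put $\hat c_1=\min(c_{1,s},1)$ and $\hat c_2=\max(c_{2,s},1)$. Then
\[
1\le\kappa(\tB\cA)\le\frac{C\hat c_2}{c\,\hat c_1},
\]
and Theorem \ref{thm:minres} holds with $\cB$, $C$, $c$ replaced by $\tB$,
$C\hat c_2$, $c\,\hat c_1$.
\end{thm}

\begin{proof}
We have $\tB\cA=D\,\cB\cA$ with $D=\operatorname{diag}(I,\widetilde SS,I)$. The
operator $D$ is self-adjoint, and \eqref{eq:spec} with $g=Su$ places its spectrum
in $[\hat c_1,\hat c_2]$. Thus $\|\tB\cA\|\le C\hat c_2$ and
$\|(\tB\cA)^{-1}\|\le(c\,\hat c_1)^{-1}$. The proof of Theorem \ref{thm:minres}
applies with $\tB$ in place of $\cB$, since any operator norm bounds the moduli of
the eigenvalues.
\end{proof}

\section{Examples}\label{sec:ex}

Both examples are exact computations, and neither is used in the proofs above.

\begin{example}\label{ex:sharp}
The constants of Theorem \ref{thm:sharp} cannot be improved on any mesh. Fix the
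mesh, $\beta$ and $\Br$. Choose an eigenpair $w\in U_h$, $\nu>0$ with
$\ip{H(\Br)\nabla w}{\nabla v}=\nu\ip{w}{v}$ for all $v\in U_h$, and scale $w$ so
that $\ip{Sw}{w}=1$. With $s=(\alpha\nu/(1+\alpha\nu))^{1/2}$ we have
\[
\ip{M\nabla w}{\nabla v}=s^2\ip{Sw}{v},\qquad \ip{w}{v}=(1-s^2)\ip{Sw}{v}.
\]
Hence $e_1=(s^{-1}\nabla w,0,0)$, $e_2=(0,0,s^{-1}M\nabla w)$ and $e_3=(0,w,0)$ are
orthonormal in $X_h$. By \eqref{eq:A}, their span is invariant under $\cB\cA$,
which acts on it by the matrix
\[
K_s=\begin{pmatrix}1&-1&0\\-1&0&s\\0&s&1-s^2\end{pmatrix}.
\]
As $\alpha\to\infty$ we have $s\to1$, and the characteristic polynomial of $K_1$ is
$\psi$. So $\cB\cA$ has eigenvalues tending to $2\cos(\pi/7)$ and $2\cos(3\pi/7)$.
\end{example}

\begin{example}\label{ex:rate}
In the same setting, choose $x^0$ so that $\cB\cA(x-x^0)$ has coordinates
$z=(2,1,1)^t$ in the basis $e_1,e_2,e_3$. Then $E_0=\sqrt6$, and $E_2$ is the
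distance from $z$ to the span of $K_sz$ and $K_s^2z$. At $s=1$ these two vectors
are $(1,-1,1)^t$ and $(2,0,-1)^t$, and they span the plane with normal
$(1,3,2)^t$. Therefore
\[
\lim_{\alpha\to\infty}\frac{E_2}{E_0}=\frac{7}{\sqrt{14}\,\sqrt6}>0.76,
\qquad\text{whereas}\qquad
2\rho^2<2\Big(\frac{3.05}{5.05}\Big)^2<0.73
\]
by Theorem \ref{thm:sharp}. The inequality $E_m\le2\rho^mE_0$ thus fails for $m=2$
and large $\alpha$.
\end{example}

\section{Conclusions}\label{sec:concl}

The robustness of the preconditioner of \cite{TWZZ} is explained by the identity
$\cB\cA=(I-N)^*J(I-N)$. The mesh, the parameters and the iterate enter only
through the inner product and the operator $N$, which is always a contraction with
$N^3=0$. Well-posedness and the uniform condition number follow at once, and with
them the uniform convergence of MINRES for the exact and inexact preconditioners.

\begin{thebibliography}{99}

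\bibitem{AV} {\sc R.~Acar and C.~R. Vogel}, {\em Analysis of bounded variation
penalty methods for ill-posed problems}, Inverse Problems, 10 (1994),
pp.~1217--1229.

\bibitem{BMPP} {\sc L.~Bergamaschi, \'A.~Mart\'inez, J.~W. Pearson, and
A.~Potschka}, {\em Eigenvalue bounds for preconditioned symmetric multiple
saddle-point matrices}, arXiv:2506.02816, 2025.

\bibitem{BG} {\sc S.~Bradley and C.~Greif}, {\em Eigenvalue bounds for double
saddle-point systems}, IMA J. Numer. Anal., 43 (2023), pp.~3564--3592;
arXiv:2110.13328 (October 2021).

\bibitem{CGM} {\sc T.~F. Chan, G.~H. Golub, and P.~Mulet}, {\em A nonlinear
primal-dual method for total variation-based image restoration}, SIAM J. Sci.
Comput., 20 (1999), pp.~1964--1977.

\bibitem{Gr} {\sc A.~Greenbaum}, {\em Iterative Methods for Solving Linear
Systems}, SIAM, Philadelphia, 1997.

\bibitem{MW} {\sc K.-A. Mardal and R.~Winther}, {\em Preconditioning
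discretizations of systems of partial differential equations}, Numer. Linear
Algebra Appl., 18 (2011), pp.~1--40.

\bibitem{PP} {\sc J.~W. Pearson and A.~Potschka}, {\em On symmetric positive
definite preconditioners for multiple saddle-point systems}, IMA J. Numer. Anal.,
44 (2024); arXiv:2106.12433.

\bibitem{ROF} {\sc L.~I. Rudin, S.~Osher, and E.~Fatemi}, {\em Nonlinear total
variation based noise removal algorithms}, Phys. D, 60 (1992), pp.~259--268.

\bibitem{SZ} {\sc J.~Sogn and W.~Zulehner}, {\em Schur complement preconditioners
for multiple saddle point problems of block tridiagonal form with application to
optimization problems}, IMA J. Numer. Anal., 39 (2019); arXiv:1708.09245.

\bibitem{TWZZ} {\sc X.-C. Tai, R.~Winther, X.~Zhang, and W.~Zheng}, {\em A uniform
preconditioner for a Newton algorithm for total variation minimization and
minimum-surface problems}, SIAM J. Numer. Anal., 61 (2023), pp.~2062--2083;
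arXiv:2208.01390 (August 2022).

\bibitem{VO} {\sc C.~R. Vogel and M.~E. Oman}, {\em Iterative methods for total
variation denoising}, SIAM J. Sci. Comput., 17 (1996), pp.~227--238.

\bibitem{WT} {\sc C.~Wu and X.-C. Tai}, {\em Augmented Lagrangian method, dual
methods, and split Bregman iteration for ROF, vectorial TV, and high order
models}, SIAM J. Imaging Sci., 3 (2010), pp.~300--339.

\end{thebibliography}

\end{document}
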